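# A SHARP THRESHOLD FOR LEAST DISPERSION ESTIMATION WITH MANY INFINITE VARIANCE REGRESSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the accuracy of the best linear unbiased (least dispersion) estimate of a regression coefficient when the number $d$ of regressors satisfies $d/n\to\kappa\in(0,1)$. The design has iid symmetric entries with Pareto-like tails of index $\alpha\in(0,2)$, and the errors are symmetric stable with index $\gamma\in(1,2]$. For $\gamma>\alpha$, the estimate keeps the rate $n^{1/\alpha}$ of simple regression if and only if
$$\kappa<(\gamma-1)\frac{\sin(\pi\alpha/\gamma)}{\sin(\pi\alpha(\gamma-1)/\gamma)},$$
and its limit law is then explicit. Above this threshold, and whenever $\gamma\le\alpha$, every linear unbiased estimate loses a power of $n$. We find the exact power. In contrast, for every $\kappa<1$, $M$-estimates with a coercive loss of finite mean keep the rate $n^{1/\alpha}$ outside an arbitrarily small fraction of the coordinates.

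**1. Introduction.** We study the model
$$Y=X\beta+Z,\tag{1.1}$$
where $X$ is an $n\times d$ matrix, $\beta\in\mathbf R^d$, and the errors $Z_1,\dots,Z_n$ are iid and independent of $X$. Throughout, the entries of $X$ are iid with a fixed symmetric distribution, and
$$P(|X_{11}|>x)\sim x^{-\alpha}\quad(x\to\infty),\qquad 0<\alpha<2,\qquad d/n\to\kappa\in(0,1).\tag{1.2}$$
Up to scale, this covers symmetric stable, Student and Pareto regressors of index $\alpha$.

For errors with tail index $\gamma$, the Gauss–Markov problem is to minimize the $\ell^\gamma$ norm of the weights of a linear unbiased estimate. Its solution is the least dispersion (LD) estimate of Blattberg and Sargent [3]. Davis and Wu [5] showed that, with one heavy tailed regressor, the LD estimate and $M$-estimates share the same scaling, here $n^{1/\alpha}$, under conditions on the errors and the loss. Further linear unbiased estimates in fixed dimension were studied by Kurz-Kim et al. [11]. We ask whether linear estimation remains competitive when there are many regressors.

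In Section 2 we find the critical value of $\kappa$ at which the LD estimate loses the rate $n^{1/\alpha}$, and its limit law below that value. The limit is that of [5, Theorem 5.1] multiplied by an explicit constant.

In Section 3 we find the optimal exponent for all $\kappa$. There is a critical index $\gamma_c=\gamma_c(\alpha,\kappa)$ such that, for symmetric stable errors with $1<\gamma\le2$, the best linear unbiased error is
$$n^{-1/\alpha+(1/\gamma-1/\gamma_c)_++o_p(1)}.$$
For Cauchy regressors, $\gamma_c=1+\kappa$. A single estimate, which does not depend on $\gamma$, attains this exponent.

Section 4 shows that $M$-estimates with a coercive loss of finite mean have no such threshold. The technical results for Section 2 are in the Appendix. We do not treat $\gamma<1$, and above the threshold we obtain the exponent but no limit law.

The closest work in proportional dimension is as follows. Takanami et al. [13] analyze penalized $M$-estimates for these designs by the non-rigorous replica method, with sub-Gaussian errors. The quadratic case $\gamma=2$ is tied to the resolvents studied by Belinschi et al. [2], and our interest is in $\gamma<2$. Dokmanić and Gribonval [6] study $\ell^p$-minimal generalized inverses of Gaussian matrices. Guruswami et al. [10] use vectors supported on trees to exhibit $\ell^p$ threshold effects for sparse biregular matrices. Our tree vectors are weighted relatives of theirs. They live on the Poisson weighted tree of Aldous [1], which Bordenave et al. [4] applied to heavy tailed matrices. To our knowledge, neither the threshold nor the exponent has appeared before.

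**2. Least dispersion estimation.** Put $a_n=n^{1/\alpha}$ and $A=X/a_n$. A linear estimate $a_n^{-1}c'Y$ of $\beta_j$, where $c$ is a function of $X$, is *unbiased* if $A'c=e_j$. Its error is then $a_n^{-1}c'Z$. Define
$$D_j=D_j(\gamma)=\min\{\|c\|_\gamma:\ A'c=e_j\},\qquad\min\emptyset=\infty .$$
The LD estimate $\hat\beta_{j,\mathrm{LD}}$ uses the minimizing $c$. For any errors with tail index $\gamma$, the dispersion of its normalized error in the sense of [5] is $D_j^\gamma$. For symmetric $\gamma$-stable errors, $c'Z$ is distributed, given $X$, as $\|c\|_\gamma Z_1$.

Let $\Gamma_1<\Gamma_2<\dots$ be the points of a unit Poisson process on $(0,\infty)$. For $0<a<1$ set
$$T_a=\sum_k\Gamma_k^{-1/a},\qquad s(a)=\frac{\sin\pi a}{\pi a}.$$
We use the standard facts
$$Ee^{-\lambda T_a}=e^{-\Gamma(1-a)\lambda^a},\qquad ET_a^{-a}=s(a),\qquad\sum_k\Gamma_k^{-1/a}W_k\overset d=(EW_1^a)^{1/a}T_a,\tag{2.1}$$
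where the $W_k\ge0$ are iid and independent of $\{\Gamma_k\}$, with $EW_1^a<\infty$. For $1\vee\alpha<\gamma\le2$ write
$$q=\frac\gamma{\gamma-1},\qquad a=\frac\alpha\gamma,\qquad b=\frac\alpha q,\qquad\kappa_c=\kappa_c(\gamma)=\frac{s(a)}{s(b)}.$$

**THEOREM 2.1.** *Assume (1.2) and let $1\vee\alpha<\gamma\le2$.*

(a) *If $\kappa<\kappa_c$, then $D_1\overset{\mathscr D}\to\sigma T_b^{-1/q}$, where $\sigma^\alpha=\omega/[\kappa\,\Gamma(1-a)s(b)]$ and $\omega>0$ is the unique solution of*
$$I(\omega):=\int_0^\infty e^{-\lambda-\omega\lambda^a}\,d\lambda=1-\frac\kappa{\kappa_c}.$$

(b) *If $\kappa\ge\kappa_c$, then $D_1\to\infty$ in probability.*

Proof. *Step 1: a scalar recursion.* For $\nu\in\{0,1\}$ and $m>0$ let
$$\varphi_\nu(m)=E\big(\nu+(\kappa m)^{1/a}T_a\big)^{-a},\qquad\Psi_\nu(m)=\frac{s(b)}{\varphi_\nu(m)},\qquad V(m)=\Big(\frac{s(b)}m\Big)^{1/\alpha}T_b^{1/q}.$$
Then $EV(m)^{-\alpha}=m$. Put $\omega=\kappa\Gamma(1-a)m$. By (2.1) and the identity $x^{-a}=\Gamma(a)^{-1}\int_0^\infty\lambda^{a-1}e^{-\lambda x}d\lambda$,
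$$\varphi_1(m)=\frac1{\Gamma(a)}\int_0^\infty\lambda^{a-1}e^{-\lambda-\omega\lambda^a}d\lambda=\frac{s(a)}{\kappa m}\big(1-I(\omega)\big),\tag{2.2}$$
the last step being an integration by parts. Hence
$$\Psi_0(m)=\frac\kappa{\kappa_c}\,m,\qquad\Psi_1(m)=\frac\kappa{\kappa_c}\,\frac m{1-I(\omega)}.\tag{2.3}$$
The function $\Psi_1$ increases from $\Psi_1(0)=s(b)$. The ratio $\Psi_1(m)/m$ has a negative derivative and decreases from $\infty$ to $\kappa/\kappa_c$.

Define $m_0^\nu=s(b)$ and $m_{L+1}^\nu=\Psi_\nu(m_L^\nu)$. In case (b), $m_L^1\uparrow\infty$. In case (a), $m_L^1$ increases to the unique fixed point $m_*=\sigma^\alpha s(b)$. Moreover, in case (a) there is $\zeta\in(0,1)$ such that
$$\Psi_1(m)\le m_*+\zeta(m-m_*)_+\quad\text{for all }m.\tag{2.4}$$
Indeed, $(\Psi_1(m)-m_*)/(m-m_*)$ is continuous and less than 1 on $(m_*,\infty)$, and its limits at both ends are less than 1.

*Step 2: lower bound.* If $u_j=1$ and $A'c=e_j$, then $c'Au=1$. Thus
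$$D_j\ge1/\|Au\|_q.\tag{2.5}$$
Apply this to the vectors of Proposition A.1 with $\nu=1$. Letting $\varepsilon\to0$ and $L\to\infty$ there proves (b). In case (a) it gives
$$\liminf P(D_1>x)\ge P(1/V(m_*)>x),\qquad x>0.\tag{2.6}$$

Assume from now on that $\kappa<\kappa_c$, and set
$$\tau=(\log n)^{-2/\alpha},\qquad\Lambda=n^{1/\gamma-1/2}/\tau .$$
For a submatrix $B$ of $A$, let $M(B)$ be the average over its columns of $(D_j\wedge\Lambda)^\alpha$, with $D_j$ computed from $B$. If $B$ is large in the sense of the Appendix, then
$$E\big(m_*-M(B)\big)_+\to0.\tag{2.7}$$
To see this, use exchangeability and convexity to bound the left side by $E(m_*-r^{-1}\sum_{j\le r}(D_j\wedge\Lambda)^\alpha)_+$ for fixed $r$. By (2.5) and Proposition A.1, the upper limit of this bound is at most $E(m_*-r^{-1}\sum_{j\le r}V_j^{-\alpha})_+$, where the $V_j$ are iid copies of $V(m_*)$. This tends to 0 as $r\to\infty$.

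*Step 3: upper bound.* Let $h=\lceil n^a\rceil$. For $0\le t\le\lceil\log^2n\rceil$, let $B_t$ be the upper left $(n-th)\times(d-t)$ corner of $A$, and put $\mu_t=EM(B_t)$. Apply Proposition A.3, then Proposition A.4, and then (2.4) and (2.7). Uniformly in $t<\lceil\log^2n\rceil$,
$$\mu_t\le(1+o(1))\,E\Psi_1(M(B_{t+1}))\le(1+o(1))\big[(1-\zeta)m_*+\zeta\mu_{t+1}+o(1)\big].$$
Since $\mu_t\le\Lambda^\alpha\le n$ for large $n$, iteration gives
$$\limsup E(D_1\wedge\Lambda)^\alpha=\limsup\mu_0\le m_*.$$
So $D_1$ is tight. Every subsequential limit has $\alpha$-th moment at most $m_*=EV(m_*)^{-\alpha}$, and by (2.6) it dominates $1/V(m_*)$ stochastically. It therefore has the law of $1/V(m_*)=\sigma T_b^{-1/q}$. ∎

**COROLLARY 2.1.** *In case* (a), *if the errors are symmetric $\gamma$-stable, then*
$$a_n(\hat\beta_{1,\mathrm{LD}}-\beta_1)\overset{\mathscr D}\to\sigma Z_1T_b^{-1/q},$$
*with $Z_1$ and $T_b$ independent.*

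Remark 2.1. For such errors, the limit in [5, Theorem 5.1] has the law of $Z_1T_b^{-1/q}$. The other regressors therefore cost exactly the factor $\sigma$, which tends to 1 as $\kappa\to0$. As $\kappa\uparrow\kappa_c$, the relation $I(\omega)\sim\Gamma(1+1/a)\omega^{-1/a}$ shows that $\sigma^\gamma$ is of order $(1-\kappa/\kappa_c)^{-1}$. This is the analogue of the classical variance inflation $(1-\kappa)^{-1}$, with the pole moved to $\kappa_c$.

**3. The rate above the threshold.** The function $s$ is decreasing, so $\kappa_c(\gamma)$ is continuous and strictly increasing, with $\kappa_c(2)=1$. As $\gamma\downarrow1\vee\alpha$, it tends to 0 if $\alpha\ge1$ and to $s(\alpha)$ if $\alpha<1$. Define
$$\gamma_c=\inf\{\gamma\in(1\vee\alpha,2]:\ \kappa_c(\gamma)>\kappa\}.$$
Thus $\gamma_c=1$ if $\alpha<1$ and $\kappa\le s(\alpha)$. Otherwise $\gamma_c$ is the root of $\kappa_c(\gamma)=\kappa$ in $(1\vee\alpha,2)$.

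**THEOREM 3.1.** *Assume (1.2). For every $\gamma\in[1,2]$,*
$$\frac{\log D_1(\gamma)}{\log n}\overset P\to\Big(\frac1\gamma-\frac1{\gamma_c}\Big)_+ .$$

The lower bound rests on a vector in the column space of $A$ whose entries are all very small.

**PROPOSITION 3.1.** *Let $1\vee\alpha<\gamma<2$, $\kappa>\kappa_c(\gamma)$ and $0<\varepsilon<1$. With probability tending to one, there is $u\in\mathbf R^d$ with $u_1=1$ and $\|Au\|_\infty\le n^{-1/q+3\varepsilon}$.*

Proof of Theorem 3.1. For $\gamma>\gamma_c$, apply Theorem 2.1. For $\gamma\le\gamma_c<g\le2$, Hölder's inequality gives $D_1(\gamma)\le n^{1/\gamma-1/g}D_1(g)$, and $D_1(g)=O_p(1)$. Letting $g\downarrow\gamma_c$ proves the upper bound.

For $\gamma=\gamma_c$, the lower bound follows from $D_1(\gamma)\ge D_1(2)$. For $\gamma<\gamma_c$, apply Proposition 3.1 with an index $g\in(1\vee\alpha,\gamma_c)$. Every $c$ with $A'c=e_1$ satisfies
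$$\|c\|_\gamma\ge n^{1/\gamma-1}\|c\|_1\ge n^{1/\gamma-1}/\|Au\|_\infty\ge n^{1/\gamma-1/g-3\varepsilon}.$$
Let $g\uparrow\gamma_c$ and $\varepsilon\downarrow0$. ∎

Proof of Proposition 3.1. Starting from $u=e_1$, we repeatedly spread a largest entry of $w=Au$ over other rows. Entries of $A$ are read adaptively, so the unread entries remain iid given the past. All ties are broken at random. We write $L_n$ for a fixed power of $\log n$, which may change from line to line. Note that $q>2$, and put
$$R=\lfloor n^{1-\varepsilon}\rfloor,\qquad J=\lceil\log^2n\rceil,\qquad\theta_r=n^\varepsilon r^{-1/q},\qquad\theta=\theta_R.$$
For $r\le R$ we have $n^{-1/2}\le\theta/\theta_r=(r/R)^{1/q}\le1$.

*Step 1: probes.* Fix $\delta>0$, to be chosen in Step 4. A *probe* of a large matrix $B$ is the construction of Proposition A.1 with $\nu=0$ and one root column. Call its output $z$. The probe *succeeds* if
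$$\|Bz\|_q\le\delta,\qquad\|z\|_1\le K,\qquad\|Bz\|_2\le K,\qquad|(Bz)_l|\le n^{-1/2}\text{ on every row it reads}.$$
By (2.3), $m_L^0\to\infty$, so $V(m_L^0)\to0$. We can therefore fix the tree and $K$ so that the probe reads at most $K$ rows and columns and, for large $n$, succeeds with probability at least $3/4$.

*Step 2: the procedure.* Initially column 1 is read and declared *used*. There are rounds $r=1,\dots,R-1$. At the start of each round, the entries that have been read are exactly those in used rows or used columns.

Let $\mathscr F_r$ be the history at the start of round $r$. Let $f_r$ be the restriction of $w$ to the unused rows at that time, and let $t_r=\|f_r\|_\infty$. The final values are denoted by $f_R,t_R$. An unused row $l$ is *heavy* if $|w_l|>\theta$. At any moment of round $r$, an unused column $k$ is *admissible* if $|A_{lk}|\le\theta/\theta_r$ for all rows $l$ used so far. Round $r$ has three parts.

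1. Choose an unused row $i$ with $|w_i|=t_r$ and read it. Among the columns admissible at the start of the round, let the *candidates* $k_1,\dots,k_J$ be those with the largest $|A_{ik}|$. Call these values $y_1\ge\dots\ge y_J$. Declare row $i$ and the candidates used, but do not yet read the remaining entries of the candidates.

2. For $j=1,2,\dots$, run a probe with root $k_j$. Its matrix has the unused rows, and its columns are $k_j$ and the currently admissible columns. Abort the probe if it is about to read a heavy row. The rows and columns it reads become used and are read in full, except for entries in later candidates. *Accept* the probe if it is not aborted, it succeeds, and $|A_{lk_j}|\le n^{-1/2}$ for all rows $l$ read by earlier probes of this round.

3. At the first acceptance, replace $u$ by $u+\Delta$, where $\Delta=-w_iz/A_{ik_j}$. Read the remaining entries of the candidates and end the round.

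Note that $u_1=1$ throughout. The procedure *stops* in any of the following cases:

- (S1) at the start of a round, $t_r>\theta_r$ or $\|f_r\|_q>n^\varepsilon$;
- (S2) at the start of a round or a probe, the entries read in some used row $l$ satisfy $\sum_k(A_{lk}^2\wedge1)>\log^2n$;
- (S3) $y_J<(\log n)^{-3/\alpha}$;
- (S4) all $J$ probes are rejected.

If it stops in round $r$, put $\Delta=0$ from that round on, and $f_{r'}=0$ for $r'>r$.

*Step 3: acceptance.* Before stopping, at most $R$ rows are heavy, by (S1). In round $r$ at most $rL_n$ rows and columns are used. By (S2), each used row makes at most $(R/r)^{2/q}\log^2n$ columns inadmissible. So at most $RL_n=o(n)$ rows and columns are unavailable, and every probe acts on a large matrix of unread entries.

Without the abort rule, a probe treats its rows exchangeably. It therefore meets a heavy row with probability $O(KR/n)=o(1)$. The extra test on $k_j$ fails with probability at most $KJ\,P(|A_{11}|>n^{-1/2})=o(1)$. Hence, given everything before it, each probe is accepted with probability at least $1/2$.

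It follows that (S4) ever occurs with probability at most $R2^{-J}\to0$. By (A.1), Chernoff's bound and a union bound, the probabilities of (S2) and (S3) also tend to zero. Indeed, a full row sum in (S2) has bounded mean, and the number of admissible entries of row $i$ above the level in (S3) is binomial with mean of order $\log^3n$.

*Step 4: unused rows.* Fix $Q>\max(q,3/\varepsilon)$ and let $p\in\{q,Q\}$. Let $\eta_l=(A\Delta)_l$ if row $l$ is still unused after round $r$, and $\eta_l=0$ otherwise. Given $\mathscr F_r$, we have three facts.

First, each $\eta_l$ is symmetric. For an unused $l\ne i$, reversing the signs of the unread entries of row $l$ changes neither the decisions nor $\Delta$, and it reverses $\eta_l$.

Second, $E(\eta_l^2\mid\mathscr F_r)\le L_nt_r^2/n$. Indeed, for a probe without the abort rule, exchangeability gives $E[(Bz)_l^2;\text{ success}]\le2K^2/n$. Now sum over $j\le J$ and use (S3).

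Third, by Step 3,
$$E(\|\eta\|_p^p\mid\mathscr F_r)\le\delta^pt_r^p\sum_{j\le J}2^{1-j}E\big[y_j^{-p};\ y_j\ge(\log n)^{-3/\alpha}\mid\mathscr F_r\big]\le C\delta^pt_r^p .$$
Here $C$ does not depend on $\delta$ or $K$. This is because the binomial bound $P(y_j\le x\mid\mathscr F_r)\le e^{-cx^{-\alpha}}$, valid for $Cj\le x^{-\alpha}\le\log^3n$, makes the $j$-th expectation $O(j^{p/\alpha})$.

Apply the inequality
$$\tfrac12\big(|x+y|^p+|x-y|^p\big)\le|x|^p+C_p\big(|x|^{p-2}y^2+|y|^p\big)$$
with $x=w_l$ and $y=\eta_l$, and sum over the rows $l\neq i$ that were unused at the start of the round. Choose $\delta$ so that $C_pC\delta^p\le1/4$ for both values of $p$. Hölder's and then Young's inequality give
$$\begin{aligned}E(\|f_{r+1}\|_p^p\mid\mathscr F_r)&\le\|f_r\|_p^p-\tfrac34t_r^p+L_nt_r^2\big(\|f_r\|_p^p/n\big)^{1-2/p}\\&\le(1+L_n/n)\|f_r\|_p^p-\tfrac12t_r^p .\end{aligned}$$
With $\lambda=1+L_n/n$, the process
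$$\lambda^{-r}\|f_r\|_p^p+\tfrac12\sum_{k<r}\lambda^{-k-1}t_k^p$$
is therefore a nonnegative supermartingale. So is its first term alone. Also $\lambda^R\to1$ and $\|f_1\|_q=O_p(1)$.

Apply the maximal inequality for $p=q$ from time 1, and for $p=Q$ from each time $k\le R$. With probability tending to one, for all $k\le r\le R$,
$$\|f_r\|_q^q\le\log n,\qquad\sum_{j\le R}t_j^q\le\log n,\qquad\|f_r\|_Q^Q\le n^2\|f_k\|_Q^Q .$$
The last bound gives $t_r\le n^{3/Q}t_k$. Summing over $k\le r$ gives $rt_r^q\le n^{3q/Q}\log n$, so $t_r\le\theta_r$ and (S1) does not occur. Thus, with probability tending to one, the procedure never stops and ends with $|w_l|\le\theta$ on all unused rows.

*Step 5: used rows.* In every round, $\|\Delta\|_1\le\theta_rL_n$. Consider the entries of $A$ that lie in the columns supporting $\Delta$ and in rows read before the accepted probe. All of them except $A_{ik_j}$ are at most $\theta/\theta_r$ in absolute value, and $A_{ik_j}\Delta_{k_j}$ cancels $w_i$. On the rows read by the accepted probe, $|(A\Delta)_l|\le\theta_rL_nn^{-1/2}\le\theta L_n$. No probe reads a heavy row. Consequently, each row has $|w_l|\le\theta L_n$ at the end of the round in which it becomes used, and each later increment of $w_l$ is at most $\theta L_n$.

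Given $\mathscr F_r$, the law of $\Delta$ is invariant under permutations and sign changes of the columns admissible at the start of the round. Indeed, applying such a map to the unread parts of those columns applies it to $\Delta$. For a row $l$ used before round $r$, the increment $\sum_kA_{lk}\Delta_k$ thus has conditional mean zero. Its conditional variance is at most
$$\frac Cn\,E(\|\Delta\|_2^2\mid\mathscr F_r)\sum_k(A_{lk}^2\wedge1)\le\frac{L_n\theta_r^2}n .$$
Since $q>2$, we have $\sum_{r\le R}\theta_r^2\le CR\theta^2$. So these variances sum to at most $\theta^2$ for large $n$. By Inequality I.3 and a union bound over $l$, with probability tending to one the later increments of every used row add up to at most $n^\varepsilon\theta$ in absolute value. Hence $\|w\|_\infty\le(L_n+n^\varepsilon)\theta\le n^{-1/q+3\varepsilon}$. ∎

**COROLLARY 3.1.** *Assume (1.2) and let the errors be symmetric $\gamma$-stable with $1<\gamma\le2$. Put $e=1/\alpha-(1/\gamma-1/\gamma_c)_+$.*

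(a) *Every linear unbiased estimate $\tilde\beta_1$ satisfies $P(|\tilde\beta_1-\beta_1|>n^{-e-\varepsilon})\to1$ for each $\varepsilon>0$.*

(b) *A linear unbiased estimate whose weights minimize $\|c\|_{\gamma_c}$ has error $n^{-e+o_p(1)}$.*

Proof. Part (a) follows from $\|c\|_\gamma\ge D_1(\gamma)$. The weights in (b) satisfy $\|c\|_\gamma\le n^{(1/\gamma-1/\gamma_c)_+}D_1(\gamma_c)$. Apply Theorem 3.1 to both bounds. ∎

Remark 3.1. The estimate in (b) depends only on $\alpha$ and $\kappa$, so the optimal exponent can be reached without knowing $\gamma$.

Remark 3.2. For $\alpha=1$ we have $\kappa_c=\gamma-1$ and $\gamma_c=1+\kappa$. With $\gamma=3/2$, for example, the best linear unbiased error has order $n^{-1}$ for $\kappa<1/2$, and it is $n^{-8/9+o_p(1)}$ for $\kappa=4/5$.

**4. Comparison with $M$-estimates.** The loss of rate in Section 3 is a cost of linearity, as the next theorem shows.

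**THEOREM 4.1.** *Assume (1.2). Let $\varrho\ge0$ be continuous, with $\varrho(x)\to\infty$ as $|x|\to\infty$ and $E\varrho(Z_1)<\infty$. For each $\varepsilon>0$ there is $L<\infty$ such that, with probability tending to one, every minimizer $\hat\beta$ of $\sum_i\varrho(Y_i-(X\phi)_i)$ over $\phi\in\mathbf R^d$ satisfies*
$$\#\{j:\ a_n|\hat\beta_j-\beta_j|\ge L\}<\varepsilon n .$$
*If the coordinates of $\hat\beta-\beta$ are exchangeable, as they are when the minimizer is a.s. unique, then $a_n(\hat\beta_1-\beta_1)=O_p(1)$.*

Proof. Put $u=a_n(\hat\beta-\beta)$. With probability tending to one,
$$\sum_i\varrho(Z_i-(Au)_i)\le\sum_i\varrho(Z_i)\le n(E\varrho(Z_1)+1).$$
For a large constant $K$, therefore, at least $(1+\kappa)n/2$ rows have both $|Z_i|\le K/2$ and $|Z_i-(Au)_i|\le K/2$, again with probability tending to one. If the conclusion fails on this event, then one of the polyhedra
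$$\{u:\ |(Au)_i|\le K\text{ for }i\in S,\quad\epsilon_ju_j\ge L\,1_{\{j\in U\}}\text{ for }j\le d\}$$
is nonempty, where $|S|\ge(1+\kappa)n/2$, $|U|\ge\varepsilon n$ and $\epsilon_j=\pm1$.

Such a polyhedron lies in an orthant, so it has a vertex. The vertex is the unique solution of $d$ of the constraints taken as equalities. There are at most $2^{6n}$ choices of $S$, $U$, the signs and these constraints. For a fixed choice, the solution $u$ depends on at most $d$ rows of $A$. At least $(1-\kappa)n/3$ further rows in $S$ are independent of it.

Fix $u$ with $|u_j|\ge L$ on $U$. In an independent row $i$, the number of $j\in U$ with $|A_{ij}|>K/L$ is binomial with mean at least $\varepsilon(L/K)^\alpha/2$ for large $n$. Condition on the absolute values in the row and apply Inequality I.4. This gives $P(|(Au)_i|\le K)\le\pi_L$, where $\pi_L\to0$ as $L\to\infty$. The probability that some polyhedron is nonempty is thus at most $2^{6n}\pi_L^{(1-\kappa)n/3}$, which tends to 0 for large $L$. The last assertion follows by taking the expectation of the count. ∎

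Remark 4.1. For stable errors with $\gamma>1$, the theorem covers least absolute deviation and Huber's loss. When $\gamma<\gamma_c$, these convex procedures beat every linear unbiased estimate by a power of $n$. The agreement of rates noted in [5, Remark 5.1] therefore breaks down at $\kappa_c$.

## APPENDIX

A *large matrix* is an $n'\times d'$ array of iid copies of $\xi=A_{11}$, with $n'\le n$, $d'\le d$, $n'\sim n$ and $d'\sim d$. The results below hold along every such sequence of sizes. They therefore hold uniformly when $n-n'$ and $d-d'$ are bounded by a given $o(n)$ sequence. We assume $1\vee\alpha<\gamma\le2$ and keep the notation of Section 2. Positive constants are denoted by $C$ and $c_0$.

By (1.2), for all $x>0$,
$$nP(|\xi|>x)\le Cx^{-\alpha},\qquad nE(\xi^2\wedge x^2)\le Cx^{2-\alpha}.\tag{A.1}$$
Also $nP(|\xi|>x)\sim x^{-\alpha}$ uniformly in $x\ge x_n$ whenever $a_nx_n\to\infty$. Truncation, symmetry and Chebyshev's inequality give, for iid copies $\xi_l$,
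$$P\Big(\Big|\sum_lc_l\xi_l\Big|>x\Big)\le Cx^{-\alpha}n^{-1}\sum_l|c_l|^\alpha.\tag{A.2}$$

**Tree vectors.** Call the rows and columns of a large matrix $B$ *lines*. Fix $\nu\in\{0,1\}$ and positive integers $r,L,K_1,\dots,K_{2L}$. Grow a forest from the root columns $1,\dots,r$, reading its lines in breadth-first order. When a line of depth $h<2L$ is read, consider the crossing lines not yet in the forest. Its children are the $K_{h+1}$ of these in which it has the largest absolute entries, with ties broken at random. The columns of depth $2L$ are read but have no children.

From the leaves upward, define for columns $k$ and rows $i$ of the forest
$$v_k^q=\sum_{i\text{ child of }k}|B_{ik}|^qv_i^q+\sum_{l\notin\text{forest}}|B_{lk}|^q,\qquad v_i^{-\gamma}=\nu+\sum_{k\text{ child of }i}|B_{ik}|^\gamma v_k^{-\gamma}.\tag{A.3}$$
For a root $j$, define $u=u^{(j)}$ downward, with $u_j=1$ and $u=0$ off the tree of $j$. If row $i$ has parent $k_0$ and $t=B_{ik_0}u_{k_0}$, set
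$$u_k=-t\,v_i^\gamma v_k^{-\gamma}|B_{ik}|^{\gamma-1}\operatorname{sgn}B_{ik}\quad\text{for the children }k\text{ of }i.\tag{A.4}$$
If a division by zero occurs, put $u=e_j$. This event has probability $o(1)$.

The construction commutes with permutations of rows and of non-root columns. Changing the sign of a row leaves $u$ unchanged. Changing the sign of a non-root column $k$ reverses only $u_k$. Changing the sign of the root reverses all the other coordinates.

**PROPOSITION A.1.** *Given $\nu$, $L$ and $\varepsilon>0$, the $K_h$ can be chosen so that the following hold for every $r$.*

(i) *The variables $\|Bu^{(j)}\|_q$, $j\le r$, converge jointly in distribution to iid variables whose law is within Lévy distance $\varepsilon$ of that of $V(m_L^\nu)$.*

(ii) *The norms $\|u^{(j)}\|_1$ and $\|Bu^{(j)}\|_2$ are $O_p(1)$.*

(iii) *If $\nu=0$, then $Bu^{(j)}$ is $o_p(n^{-1/2})$ on the rows of the forest.*

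Proof. When a line is read, its entries in lines outside the forest are iid and independent of the past. Their ordered absolute values converge in distribution to $(\Gamma_k^{-1/\alpha})_k$ for a column, and to $(\kappa^{1/\alpha}\Gamma_k^{-1/\alpha})_k$ for a row [12]. By (A.1), the convergence holds in $\ell^2$. The limits for different lines are independent.

Next, each entry in a forest row and a forest column that does not join a parent to a child is $o_p(n^{-1/2})$. To see this, consider the moment when the first of the two lines is read. If the second is already in the forest, the entry is a new copy of $\xi=O_p(n^{-1/\alpha})$. Otherwise the second line joins later, as a child of another line. Its position is then uniform over the lines outside the forest, given the past. The first line has only $O_p(n^{\alpha/2})=o_p(n)$ entries above any fixed multiple of $n^{-1/2}$, and the claim follows.

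Thus the $v$'s converge jointly to the positive finite values given by (A.3) on independent Poisson trees. This gives (ii).

Let $\tilde B$ be $B$ with the negligible entries above replaced by zero. By (A.4), $(\tilde Bu)_i=\nu tv_i^\gamma$, which gives (iii). Since $\gamma q=\gamma+q$, we also have
$$|(\tilde Bu)_i|^q+\sum_{k\text{ child of }i}v_k^q|u_k|^q=|t|^qv_i^q .$$
Induction from the leaves yields $\|\tilde Bu^{(j)}\|_q=v_j$. Hence $\|Bu^{(j)}\|_q=v_j+o_p(1)$.

Finally, on the Poisson tree let $K_{2L}\to\infty$, then $K_{2L-1}\to\infty$, and so on. A leaf has value $T_b^{1/q}=V(m_0^\nu)$. If the children of a row have the law of $V(m)$, then by (2.1) the limiting value of the row satisfies
$$v^{-\gamma}\overset d=\nu+(\kappa m)^{1/a}T_a,\qquad Ev^\alpha=\varphi_\nu(m).$$
By (2.1) again, a column with such children has limiting value distributed as $\varphi_\nu(m)^{1/\alpha}T_b^{1/q}=V(\Psi_\nu(m))$. This proves (i). ∎

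The next bound uses the usual concentration argument for the distance to a subspace; compare [4].

**PROPOSITION A.2.** *For a large matrix, $P(\max_jD_j>\Lambda)\le e^{-c_0\log^2n}$ for large $n$.*

Proof. Let $x$ be column $j$, and let $\Pi$ project onto the orthogonal complement of the other columns. Taking $c=\Pi x/\|\Pi x\|_2^2$ gives $D_j\le n^{1/\gamma-1/2}/\|\Pi x\|_2$.

Condition on the other columns and on $S=\{l:|x_l|>\tau\}$. Outside an event of probability $e^{-\sqrt n}$, we have $|S|\le\sqrt n$. Let $\Pi_S$ project onto the orthogonal complement of the other columns and of the $e_l$, $l\in S$. Its rank is at least $c_0n$, and $\|\Pi x\|_2\ge\|\Pi_Sx\|_2$.

The $x_l$, $l\notin S$, are iid, symmetric and bounded by $\tau$, with variance at least $c_0\tau^{2-\alpha}/n$. Hence $E\|\Pi_Sx\|_2^2\ge c_0\tau^2\log^2n$. By Inequality I.2, the median of $\|\Pi_Sx\|_2$ is at least $c_0\tau\log n$, and $P(\|\Pi_Sx\|_2<\tau)\le4e^{-c_0\log^2n}$. Sum over $j$. ∎

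For any matrix $B$ of the size of a large matrix, define
$$N_i=\max\{c_i:\ B'c=0,\ \|c\|_\gamma\le1\},\qquad H(B)=\frac1{n'}\sum_iN_i^\alpha .$$
Let $\Pi$ project onto $\ker B'$. Testing with a multiple of $\Pi e_i$ gives $N_i\ge n^{1/2-1/\gamma}\Pi_{ii}^{1/2}$. Since $\Pi_{ii}^{\alpha/2}\ge\Pi_{ii}$ and $\operatorname{tr}\Pi\ge n'-d'$, we always have
$$c_0n^{\alpha/2-a}\le H(B)\le1.\tag{A.5}$$

**PROPOSITION A.3.** *Append a column $x$ of iid copies of $\xi$ to a nonrandom $B$ of the above size, and let $D$ be the value of $D_j$ for the new column. Then, uniformly in $B$,*
$$E(D\wedge\Lambda)^\alpha\le\frac{s(b)+o(1)}{H(B)}.$$

Proof. Let $c^{(i)}$ attain $N_i$. Write $H=H(B)$ and
$$z_i=|x_i|N_iH^{-1/\alpha},\qquad U=\{i:z_i>\tau\},\qquad S=\sum_{i\in U}z_i^q .$$
By (A.5), $H^{1/\alpha}\ge c_0n^{-1/2}$ and $nH\to\infty$. Therefore $\sum_iP(z_i>z)\sim z^{-\alpha}$ uniformly in $z\ge\tau$, and $\max_iP(z_i>z)\to0$ for fixed $z$. So the largest $z_i$ converge jointly to $\Gamma_1^{-1/\alpha},\Gamma_2^{-1/\alpha},\dots$, and
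$$P(\max_iz_i\le z)\le e^{-z^{-\alpha}/2},\qquad z\ge\tau .$$
In particular, $P(U=\emptyset)\le e^{-(\log^2n)/2}$. On $\{U\ne\emptyset\}$ we have $S^{-b}\le(\max_iz_i)^{-\alpha}$, so $S^{-b}1_{\{U\neq\emptyset\}}$ is uniformly integrable. Bound $S$ below by a fixed number of its largest terms, and then let that number grow. This gives
$$\limsup E[S^{-b};U\ne\emptyset]\le ET_b^{-b}=s(b).\tag{A.6}$$

The variable $g_i=\sum_{l\ne i}c_l^{(i)}x_l$ is independent of $x_i$, and $\sum_l|c_l^{(i)}|^\alpha\le n^{1-a}$. By (A.2),
$$P\big(|g_i|>\tau^2H^{1/\alpha}\text{ for some }i\in U\big)\le Cn^{-a}(\log n)^6/H .$$
As $\Lambda^\alpha=n^{a-\alpha/2}\log^2n$, this event and $\{U=\emptyset\}$ contribute $o(1/H)$ to $E(D\wedge\Lambda)^\alpha$.

Set $c=\sum_{i\in U}z_i^{q-1}\operatorname{sgn}(x_i)\,c^{(i)}$, so that $B'c=0$. Outside the two exceptional events, $x'c\ge(1-\tau)H^{1/\alpha}S$, and hence
$$D^\alpha\le(1-\tau)^{-\alpha}H^{-1}S^{-\alpha}\|c\|_\gamma^\alpha .$$
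Given the $|x_i|$, Inequality I.1 yields $E\|c\|_\gamma^\gamma\le S$, and so $E\|c\|_\gamma^\alpha\le S^a$. Since $a-\alpha=-b$, the result follows from (A.6). ∎

**PROPOSITION A.4.** *Let $B$ be a large matrix, and let $B^-$ be $B$ without its last $h=\lceil n^a\rceil$ rows. Then*
$$E\frac1{H(B)}\le(1+o(1))\,E\frac1{\varphi_1(M(B^-))}.$$

Proof. Condition on $B^-$. Suppose that all its $D_k$ are at most $\Lambda$, with minimizers $c^{(k)}$, and write $M=M(B^-)$. Let $y$ be a deleted row, with index $i$. Consider the vector equal to $-\sum_ky_kc^{(k)}$ on the rows of $B^-$, to 1 at $i$, and to 0 elsewhere. It lies in $\ker B'$, so
$$N_i^\alpha\ge W_i:=\Big(1+\Big\|\sum_ky_kc^{(k)}\Big\|_\gamma^\gamma\Big)^{-a}.$$
The $h$ variables $W_i$ are conditionally iid with values in $[0,1]$. By Inequality I.1 and Jensen's inequality,
$$EW_i\ge E\Big(1+\sum_k|y_k|^\gamma D_k^\gamma\Big)^{-a}=\frac1{\Gamma(a)}\int_0^\infty\lambda^{a-1}e^{-\lambda}\prod_kEe^{-\lambda D_k^\gamma|\xi|^\gamma}\,d\lambda .$$
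By (1.2), $-\log Ee^{-v|X_{11}|^\gamma}\sim\Gamma(1-a)v^a$ as $v\downarrow0$ [8, XIII.5]. Since $(\Lambda/a_n)^\gamma\log n\to0$, the product equals
$$\exp\{-(1+o(1))\kappa\Gamma(1-a)M\lambda^a\}$$
uniformly for $\lambda\le\log n$.

The range $\lambda>\log n$ carries a uniformly vanishing fraction of the integral in (2.2), because $e^{-\omega\lambda^a}$ is decreasing. Also $m\varphi_1(m)$ is increasing, so $\varphi_1((1+\varepsilon)m)\ge\varphi_1(m)/(1+\varepsilon)$. It follows that, uniformly,
$$EW_i\ge(1-o(1))\varphi_1(M)\ge c_0\Lambda^{-\alpha}.$$
Now $h\Lambda^{-\alpha}\ge n^{\alpha/2}/\log^2n$. By Chernoff's bound and Proposition A.2, outside an event of probability $e^{-c_0\log^2n}$ the average of $N_i^\alpha$ over the deleted rows is at least $(1-o(1))\varphi_1(M(B^-))$.

The same holds for each of the $n'$ cyclic intervals of $h$ rows, and $H(B)$ is the mean of these interval averages. When all these bounds hold, use convexity of $1/x$, and then exchangeability of the rows. By (A.5), the remaining event contributes $o(1)$, which can be absorbed because $\varphi_1\le1$. ∎

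We used the following known inequalities, in which the $\epsilon_k$ are independent symmetric signs.

**INEQUALITY I.1.** For vectors $c^{(k)}$ and $\gamma\le2$, $E\|\sum_k\epsilon_kc^{(k)}\|_\gamma^\gamma\le\sum_k\|c^{(k)}\|_\gamma^\gamma$. This follows coordinatewise from $E|\sum\epsilon_kt_k|^\gamma\le(\sum t_k^2)^{\gamma/2}\le\sum|t_k|^\gamma$.

**INEQUALITY I.2** (Talagrand [14]). If $x$ has independent coordinates in $[-\tau,\tau]$ and $f$ is convex and 1-Lipschitz in the Euclidean norm, then $P(|f(x)-\operatorname{med}f(x)|\ge z\tau)\le4e^{-z^2/16}$.

**INEQUALITY I.3** (Freedman [9]). Let $S$ be a sum of martingale differences bounded by $K$ in absolute value, whose conditional variances sum to at most $v$. Then $P(|S|\ge x)\le2\exp\{-x^2/(2v+2Kx)\}$.

**INEQUALITY I.4** (Erdős [7]). If at least $m\ge1$ of the real numbers $t_k$ satisfy $|t_k|>K$, then $P(|\sum_k\epsilon_kt_k|\le K)\le m^{-1/2}$.

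## REFERENCES

[1] D. Aldous, *Asymptotics in the random assignment problem*, Probab. Theory Related Fields 93 (1992), pp. 507–534.

[2] S. Belinschi, A. Dembo and A. Guionnet, *Spectral measure of heavy tailed band and covariance random matrices*, Comm. Math. Phys. 289 (2009), pp. 1023–1055.

[3] R. Blattberg and T. Sargent, *Regression with non-Gaussian stable disturbances: some sampling results*, Econometrica 39 (1971), pp. 501–510.

[4] C. Bordenave, P. Caputo and D. Chafaï, *Spectrum of non-Hermitian heavy tailed random matrices*, Comm. Math. Phys. 307 (2011), pp. 513–560.

[5] R. A. Davis and W. Wu, *M-estimation for linear regression with infinite variance*, Probab. Math. Statist. 17 (1997), pp. 1–20.

[6] I. Dokmanić and R. Gribonval, *Concentration of the Frobenius norm of generalized matrix inverses*, arXiv:1810.07921, 2018.

[7] P. Erdős, *On a lemma of Littlewood and Offord*, Bull. Amer. Math. Soc. 51 (1945), pp. 898–902.

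[8] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. 2, 2nd edition, Wiley, New York 1971.

[9] D. A. Freedman, *On tail probabilities for martingales*, Ann. Probab. 3 (1975), pp. 100–118.

[10] V. Guruswami, P. Manohar and J. Mosheiff, *$\ell_p$-spread and restricted isometry properties of sparse random matrices*, arXiv:2108.13578, 2021.

[11] J.-R. Kurz-Kim, S. T. Rachev and G. Samorodnitsky, *Asymptotic distribution of linear unbiased estimators in the presence of heavy-tailed stochastic regressors and residuals*, Deutsche Bundesbank Discussion Paper, Series 1, No. 21/2005.

[12] S. I. Resnick, *Extreme Values, Regular Variation, and Point Processes*, Springer, New York 1987.

[13] K. Takanami, T. Takahashi and Y. Kabashima, *Asymptotic analysis of empirical risk minimization on entry-wise i.i.d. heavy-tailed data*, arXiv:2610.07637, 2026.

[14] M. Talagrand, *A new look at independence*, Ann. Probab. 24 (1996), pp. 1–34.
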